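\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ept}{\mathrm{Eff}^{\,\mathrm{pt}}}
\newcommand{\Eex}{\mathrm{Eff}^{\,\mathrm{ex}}}

\title{The worst-case cost of rounding an optimal design,\\ for Kiefer's criteria with $-1\le p<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every nonsingular design for a linear model with $r$ parameters has an unbiased random rounding to $k$ experiments that satisfies a Marchenko--Pastur lower bound, in expectation, for all the criteria $\ln\det(I+UM)$, $U\succeq0$, at once. Here $M$ is the information matrix, and the experiments may have any number of responses. From the inequality behind this result we obtain the worst-case efficiency of small designs for Kiefer's criteria $\Phi_p$ with $0<p<1$, in the limit $r\to\infty$, $k/r\to y$. For designs with $k$ support points it equals $g_p(y)/y$, where $g_p(y)$ is the $p$-mean of the Marchenko--Pastur law of rate $y$. For exact designs of $k$ runs, replications allowed, $g_p$ must be replaced by its greatest convex minorant. We also determine both limits for $-1\le p\le0$ and $k\ge r$. Within the range $-1\le p<1$, designs on $r$ points have an efficiency bounded below independently of $r$ if and only if $p\ge0$.
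\end{abstract}

\paragraph{Keywords} Optimal experimental design, Exact designs, Multiresponse experiments, Semidefinite packing, Determinantal sampling, Marchenko--Pastur law.

\section{Introduction}

This article is about the loss incurred when an optimal design is replaced by a design that uses few experiments. Let $\mathbb{S}_r^+$ be the cone of $r\times r$ positive semidefinite matrices. A \emph{model} with $r$ parameters is a finite family of nonzero matrices $M_1,\ldots,M_l\in\mathbb{S}_r^+$ whose sum is positive definite. The matrix $M_i$ is the information given by one run of experiment $i$, and its rank is arbitrary. For $x\in\R^l_+$ we put $M(x)=\sum_ix_iM_i$ and $|x|=\sum_ix_i$. A \emph{design} is a vector $w\ge0$ with $|w|=1$, and Kiefer's design problem~\cite{Kie74} is
\begin{equation}\tag{$P_p$}\label{Pp}
\max_{w\ge0,\ |w|=1}\ \Phi_p\big(M(w)\big),\qquad \Phi_p(M)=\Big(\frac1r\tr M^p\Big)^{1/p}.
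\end{equation}
As usual $\Phi_0(M)=(\det M)^{1/r}$, and $\Phi_p$ vanishes on singular matrices when $p\le0$. The cases $p=0$ and $p=-1$ are $D$- and $A$-optimality. We write $[l]=\{1,\ldots,l\}$ and $\langle A,B\rangle=\tr(AB)$, and $\lambda_a(A)$ denotes the eigenvalues of $A$.

The \emph{efficiency} of a design is the ratio of its value to the optimum of~\eqref{Pp}. A design is a \emph{$k$-point design} if it has at most $k$ nonzero weights. It is an \emph{exact design of size $k$} if $kw$ has integer entries. Let $\Ept_p(r,k)$ be the infimum, over all models with $r$ parameters, of the efficiency of the best $k$-point design. Define $\Eex_p(r,k)$ in the same way with exact designs, so that $\Eex_p\le\Ept_p$.

Sagnol~\cite{Sag11} proved that a feasible and bounded semidefinite packing problem whose objective has rank $r$ admits a solution of rank at most $r$, whatever the number of constraints, and applied this to multiresponse experiments. The design is the dual variable of such a problem. On that side, an optimal solution may need about $r^2/2$ experiments. We ask how much can be achieved with a number of experiments proportional to $r$.

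We answer this question asymptotically for $-1\le p<1$. The main tool is a rounding inequality (Theorem~\ref{th:main}), which holds in every dimension. Section~2 states it and derives the worst-case efficiency of $k$-point designs (Theorem~\ref{th:pt}). Section~3 treats exact designs (Theorem~\ref{th:ex}), for which the answer is different. The lower bounds are proved in Section~4, apart from the case $p<0$, which is in Appendix~A. The models showing that they are sharp are built in Appendix~B.

\paragraph{Related work}
Classical apportionment methods round a design with $s$ support points to $k$ runs with efficiency at least $1-s/k$~\cite{PR92,Puk93}. General bounds that depend only on $k/r$ were obtained in~\cite{AZLSW21}, and refined for negative $p$ in~\cite{LWZ23}. For experiments of rank one, precise bounds are known for the three classical criteria when $k\ge r$. They are $(k!/(k-r)!)^{1/r}/k$ for $D$~\cite{Nik15,SX20}, $(k-r+1)/k$ for $A$~\cite{NST22}, and $(1-\sqrt{(r-1)/k})^2$ for $E$~\cite{LWZ24}. Our results for $p=0$ and $p=-1$ are thus not new for such experiments.

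These three bounds can all be read off the expected characteristic polynomial of a random design. Lau, Wang and Zhou~\cite{LWZ24} remark that they do not know how to apply this method to the other $p$-norm criteria that they consider. For $0<p<1$ the difficulty is that $\tr M^p$ is a mixture of the functions $\ln\det(I+uM)$, so that a single design has to be good for all $u$. In this range, the greedy algorithm is known to reach a fraction $1-1/e$ of the value of $\tr M^p$ at the best \emph{exact} design~\cite{Sag13}. Tomczak-Jaegermann's theorem on computing $2$-summing norms with few vectors~\cite{TJ79} can be read as a constant lower bound for $r$-point designs, when $p=1/2$ and the experiments have rank one.

Several of our ingredients are borrowed. We sample a determinantal process through its mixture representation~\cite{HKPV06} and add independent points, as in~\cite{DLM20,DWH22}. We use the classical fact that $1/\det$ is a Laplace transform (see~\cite{SS14}), and the concentration argument of~\cite{GZ00}. The new step is a comparison between the generating function of the sample and that of a Poisson sample, which bounds an \emph{inverse} moment of the determinant.

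\section{Main result and consequences}

We first state the rounding inequality, and then apply it to designs with small support.

\subsection{The main result}

For $y\ge0$, the Marchenko--Pastur law of rate $y$ is the probability measure
$$\mu_y=(1-y)_+\,\delta_0+\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi s}\,\mathbf 1_{[s_-,s_+]}(s)\,ds,\qquad s_\pm=(1\pm\sqrt y)^2.$$
It has mean $y$. It is the limiting spectral distribution of $\frac1r\sum_{i\le k}\xi_i\xi_i^T$ for independent standard Gaussian vectors $\xi_i\in\R^r$, when $k/r\to y$~\cite{MP67}. We set
$$\psi(y,u)=\int\ln(1+us)\,d\mu_y(s).$$

\begin{theorem}\label{th:main}
Let $\rho_1,\ldots,\rho_l\in\mathbb{S}_r^+$ have trace one, let $x\in\R_+^l$, and assume that $Y=\sum_ix_i\rho_i$ is positive definite. There is a random vector $n$ of nonnegative integers, with $\E n=x$ and $\operatorname{Var}|n|\le|x|$, which has the following property. For every $U\succeq0$ that commutes with $Y$,
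\begin{equation}\label{main}
\E\ln\det\Big(I+U\sum_in_i\rho_i\Big)\ \ge\ \sum_{a=1}^r\psi(y_a,u_a),
\end{equation}
where $(y_a,u_a)$ are the eigenvalues of $Y$ and $U$ in a common eigenbasis. If $Y=\frac kr I$ for an integer $k$, then $n$ can be chosen so that $|n|=k$ always.
\end{theorem}

The law of $n$ does not depend on $U$. Since any nonsingular design can be normalized so that $Y$ is a multiple of the identity, we obtain a rounding that works for every $U$.

\begin{corollary}\label{co:round}
Let $w$ be a design with $M=M(w)\succ0$, let $k\ge1$ be an integer and let $y=k/r$. There is a random vector $\tilde w\ge0$, with at most $k$ nonzero entries and $\E\tilde w=w$, such that for all $U\succeq0$,
$$\E\ln\det\big(I+UM(\tilde w)\big)\ \ge\ \sum_{a=1}^r\psi\big(y,\lambda_a(UM)/y\big).$$
\end{corollary}

\subsection{Application to designs with few support points}

For $0<p<1$ and $y\ge0$, let $g_p(y)=\big(\int s^p\,d\mu_y\big)^{1/p}$. For $y\ge1$, let $g_0(y)=\exp\int\ln s\,d\mu_y$, which equals $e^{-1}y^y/(y-1)^{y-1}$. Define
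$$e_p(y)=\begin{cases}g_p(y)/y&\text{if }0\le p<1,\\ 1-1/y&\text{if }-1\le p<0.\end{cases}$$

\begin{theorem}\label{th:pt}
Let $-1\le p<1$, and assume $k\ge r$ if $p\le0$. Then $\Ept_p(r,k)\ge e_p(k/r)$. Moreover, $\Ept_p(r,k)\to e_p(y)$ when $r\to\infty$ and $k/r\to y\in(0,\infty)$. The limit is approached by models whose experiments have rank one.
\end{theorem}

For saturated designs, that is $k=r$, the limit is
$$e_p(1)=\Big(\frac{\Gamma(2p+1)}{\Gamma(p+1)\Gamma(p+2)}\Big)^{1/p}\qquad(0<p<1).$$
It decreases to $1/e$ as $p$ decreases to $0$, and then jumps to $0$ for $-1\le p<0$.

In Corollary~\ref{co:round}, only $\operatorname{rank}U$ terms of the sum are nonzero. So, as in~\cite{Sag11}, it is the rank of the matrix in the objective that matters. This has a consequence for submodels. If the parameter is assumed to lie in the range of an $r\times j$ matrix $K$, the information matrix becomes $K^TM(w)K$.

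\begin{corollary}\label{co:sub}
If $k\ge r$, the vector $\tilde w$ of Corollary~\ref{co:round} satisfies, for every $j$ and every $r\times j$ matrix $K$ of rank $j$,
$$\E\,\tfrac1j\ln\det\big(K^TM(\tilde w)K\big)\ \ge\ \tfrac1j\ln\det(K^TMK)+\ln e_0(k/r).$$
Hence, for any weighted geometric mean of the $D$-criteria of finitely many submodels, some $r$-point design reaches at least $1/e$ times the optimal value.
\end{corollary}

Such compound criteria go back to L\"auter~\cite{Lau74}. The factor $1/e$ depends neither on the number of submodels nor on their dimensions or weights. By Theorem~\ref{th:pt}, it cannot be improved even for a single one.

\subsection{Relation with random spanning trees}

The rounding takes a familiar form when the experiments are the edges of a connected graph on $r+1$ vertices, and $M(w)$ is the Laplacian with one vertex grounded. For $k=r$, the construction of Section~4 draws a spanning tree with probability proportional to the product of its weights. It then gives each edge of the tree a weight equal to the inverse of its effective resistance in the graph. By Corollary~\ref{co:sub}, for every proper subset $J$ of the vertices, this decreases the logarithm of the principal minor of the Laplacian on $J$ by at most $|J|$ in expectation, however large the graph is.

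\section{Extension to exact designs}

The weights of $\tilde w$ are not multiples of $1/k$ in general. To obtain equal weights, we normalize the model by a solution of a semidefinite packing problem, with constraints $\langle M_i,X\rangle\le1$. The matrix $Y$ is then no longer scalar: its eigenvalue $y_a$ plays the role of the number of runs spent on direction $a$. In the worst models these numbers can differ from one direction to another, and this leads to a convexification. Let $\hat g_p$ be the greatest convex function below $g_p$ on $[0,\infty)$.

\begin{theorem}\label{th:ex}
\begin{itemize}
\item[(i)] Let $0<p<1$. For all $r,k\ge1$,
$$\Eex_p(r,k)^p\ \ge\ \Big(\frac{\hat g_p(k/r)}{k/r}\Big)^p-\frac1{2\sqrt k}.$$
Moreover, $\Eex_p(r,k)\to\hat g_p(y)/y$ when $r\to\infty$ and $k/r\to y\in(0,\infty)$. The limit is approached by models whose experiments have rank one.
\item[(ii)] For $-1\le p\le0$ and $k\ge r$, Theorem~\ref{th:pt} also holds with $\Eex_p$ in place of $\Ept_p$.
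\end{itemize}
\end{theorem}

For large budgets the formula becomes very simple: in the worst case, rounding wastes a fixed number of runs per parameter.

\begin{corollary}\label{co:delta}
Let $0<p<1$. The function $t-g_p(t)$ attains its maximum $\delta_p$ over $[0,\infty)$ at some point $t_p$, and $\delta_p>(1-p)/2$. For $y\ge t_p$, the limit in Theorem~\ref{th:ex}(i) equals $1-\delta_p/y$.
\end{corollary}

By comparison, $e_p(y)=1-\frac{1-p}{2y}+O(y^{-2})$ (Lemma~\ref{le:g}). For $0<p<1$ and large $y$, exact designs are therefore strictly worse than $k$-point designs in the worst case.

We do not settle the range $-\infty<p<-1$. Nor do we treat nuisance parameters, or exact designs in which replications are forbidden.

\section{Proofs of the theorems}

We recall two facts about $\mu_y$ (see~\cite{MP67,TV04}). The number $\eta=\int(1+us)^{-1}d\mu_y(s)$ satisfies
\begin{equation}\label{mp}
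1-\eta=\frac{yu\eta}{1+u\eta},
\end{equation}
and it is the minimizer in the formula
\begin{equation}\label{psi}
\psi(y,u)=\min_{\eta>0}\ \big\{\eta-1-\ln\eta+y\ln(1+u\eta)\big\}.
\end{equation}
Indeed, the expression in braces is strictly convex in $\ln\eta$, and~\eqref{mp} is its stationarity condition. Both sides of~\eqref{psi} vanish at $u=0$ and have derivative $(1-\eta)/u$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We work in an orthonormal basis in which $Y$ and $U$ are diagonal. By continuity, it suffices to prove~\eqref{main} for $U\succ0$.

\medskip\noindent\emph{Step 1: the random vector.}
Let $B_i=x_iY^{-1/2}\rho_iY^{-1/2}$, so that $\sum_iB_i=I$ and $\tr(YB_i)=x_i$. For $h\in\R^l$, put $H(h)=\sum_ih_iB_i$ and $h^n=\prod_ih_i^{n_i}$. For $A\subseteq[r]$, the principal minor $\det H(h)_{AA}$ is a homogeneous polynomial of degree $|A|$ in $h$. Its coefficients are nonnegative by the Cauchy--Binet formula, and they sum to $1$. It is therefore the generating function of a random multiset of $|A|$ indices.

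Let $q_a=\min(y_a,1)$ and $Q=\operatorname{diag}(q_a)$. Draw independent variables $\beta_a\sim\mathrm{Bernoulli}(q_a)$ and $\pi_a\sim\mathrm{Poisson}(y_a-q_a)$, and set $m_a=\beta_a+\pi_a$. Given these, draw the multiset attached to $A=\{a:\beta_a=1\}$. For each $a$, add to it $\pi_a$ independent indices with law $i\mapsto(B_i)_{aa}$. Let $n_i$ be the total multiplicity of $i$.

Let $\Theta=\operatorname{diag}(\theta_a)\succ0$ and $Z=\prod_a\theta_a^{m_a}$. Expanding a determinant in principal minors, we get, with $H=H(h)$,
\begin{equation}\label{gen}
\E[Zh^n]=\det(I-Q+Q\Theta H)\ \exp\tr\big((Y-Q)(\Theta H-I)\big).
\end{equation}
The case $\Theta=I$ shows that the law of $n$ does not depend on the chosen eigenbasis of $Y$, and hence not on $U$. Differentiating it at $h=(1,\ldots,1)$ gives $\E n_i=\tr(YB_i)=x_i$. Finally $|n|=\sum_am_a$, whose variance is at most $\tr Y=|x|$.

\medskip\noindent\emph{Step 2: a bound on the generating function.}
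Let $\eta_a$ be the number $\eta$ associated with $(y_a,u_a)$, and take $\theta_a=1+u_a\eta_a$. Relation~\eqref{mp} gives
\begin{equation}\label{rel}
1+\frac{u_ay_a}{\theta_a}=\frac1{\eta_a},\qquad y_a\Big(1-\frac1{\theta_a}\Big)=1-\eta_a,\qquad\eta_a\ge1-y_a.
\end{equation}
For any matrix $H\succ0$, define
$$\Gamma(H)=\ln\det(I-Q+Q\Theta H)+\tr\big((Y-Q)(\Theta H-I)\big)-\ln\det(I+UYH)-\tr\big(Y(H-I)\big).$$
Up to an affine function, $\Gamma(H)$ equals $\ln\det(C_1+H)-\ln\det(C_2+H)$, where $C_1=(I-Q)(Q\Theta)^{-1}$ and $C_2=(UY)^{-1}$. These diagonal matrices satisfy $0\preceq C_1\preceq C_2$. Indeed, the entry of $C_1$ is zero if $y_a\ge1$. If $y_a<1$, the inequality reads $(1-y_a)u_a\le1+u_a\eta_a$, and it follows from~\eqref{rel}.

With $S_j=(C_j+H)^{-1}$, the second derivative of $\Gamma$ in a symmetric direction $E$ is $\tr(S_2ES_2E)-\tr(S_1ES_1E)$. It is nonpositive since $0\preceq S_2\preceq S_1$, so $\Gamma$ is concave. At $H=\Theta^{-1}$ its gradient is diagonal, with entries $y_a\theta_a-u_ay_a\eta_a-y_a=0$. By~\eqref{rel}, the maximum of $\Gamma$ is thus
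$$\Gamma^*=\Gamma(\Theta^{-1})=\sum_a(\ln\eta_a+1-\eta_a).$$
Put $\sigma_i=U^{1/2}\rho_iU^{1/2}$ and $F(z)=\det(I+\sum_iz_i\sigma_i)$. Since $U$ and $Y$ commute, $\det(I+UYH(h))=F(x_1h_1,\ldots,x_lh_l)$. Hence~\eqref{gen} yields, for all $h>0$,
\begin{equation}\label{dom}
\E[Zh^n]\ \le\ e^{\Gamma^*}\,F(x_1h_1,\ldots,x_lh_l)\,\exp\sum_ix_i(h_i-1).
\end{equation}

\medskip\noindent\emph{Step 3: comparison with a Poisson sample.}
Write $F(z)=\sum_\alpha c_\alpha z^\alpha$, where $c_\alpha\ge0$ by the Cauchy--Binet formula. Let $F^\flat$ be obtained from $F$ by replacing each power $z_i^{j}$ with $z_i(z_i-1)\cdots(z_i-j+1)$. On vectors of nonnegative integers, $0\le F^\flat\le F$. Let $\nu_i\sim\mathrm{Poisson}(x_i)$ be independent. The formula for the factorial moments of the Poisson law shows that~\eqref{dom} can be written
$$\E[Zh^n]\le e^{\Gamma^*}\,\E[F^\flat(\nu)h^\nu].$$
We substitute $h_i=\exp(-\zeta^*\sigma_i\zeta)$ and integrate over a standard complex Gaussian vector $\zeta\in\mathbb{C}^r$. For every $z\ge0$, the integral of $h^z$ is $1/F(z)$. Therefore
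$$\E\,\frac{Z}{F(n)}\ \le\ e^{\Gamma^*}\,\E\,\frac{F^\flat(\nu)}{F(\nu)}\ \le\ e^{\Gamma^*}.$$
By Jensen's inequality and $\E m_a=y_a$,
$$\E\ln F(n)\ \ge\ \E\ln Z-\Gamma^*=\sum_a\big(y_a\ln(1+u_a\eta_a)+\eta_a-1-\ln\eta_a\big).$$
In view of~\eqref{psi}, this is~\eqref{main}.

\medskip\noindent\emph{Step 4: fixing the size.}
Let $Y=yI$ with $y=k/r$. List the multiset attached to $A=[r]$ in uniformly random order $i_1,\ldots,i_r$, and continue with independent indices $i_{r+1},i_{r+2},\ldots$ of law $i\mapsto\frac1r\tr B_i$. By~\eqref{gen}, $n$ has the law of the multiplicities among the first $m$ terms, where $m$ is independent of the sequence. Here $m\sim\mathrm{Binomial}(r,y)$ if $y\le1$, and $m\sim r+\mathrm{Poisson}(k-r)$ if $y\ge1$. In both cases $\E m=k$.

Let $v(j)=\E\ln\det(I+\sigma_{i_1}+\cdots+\sigma_{i_j})$. For $X\succ0$ and $S,T\succeq0$, the relation $(X+S)^{-1}\preceq X^{-1}$ implies
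\begin{equation}\label{submod}
\ln\det(X+S+T)-\ln\det(X+S)\le\ln\det(X+T)-\ln\det X.
\end{equation}
When $j$ and $j+2$ are possible values of $m$, swapping $i_{j+1}$ and $i_{j+2}$ preserves the law of the sequence. So $v$ is concave on the range of $m$, and $v(k)\ge\E v(m)$. The expected multiplicities are affine in $j$ on that range. Hence the multiplicities among the first $k$ terms have mean $x$ and satisfy~\eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:round}]
Let $\tau_i=\tr(M^{-1}M_i)$, $\rho_i=\tau_i^{-1}M^{-1/2}M_iM^{-1/2}$ and $x_i=yw_i\tau_i$. Then $Y=yI$. Take $n$ from Theorem~\ref{th:main} with $|n|=k$, and set
\begin{equation}\label{wt}
\tilde w_i=\frac{n_i}{y\tau_i}.
\end{equation}
We have $\E\tilde w=w$ and $M(\tilde w)=y^{-1}M^{1/2}(\sum_in_i\rho_i)M^{1/2}$. It remains to apply~\eqref{main} to the matrix $y^{-1}M^{1/2}UM^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:sub}]
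Take $U=uKK^T$ and use $\psi(y,\lambda/y)\ge\ln\lambda+\ln e_0(y)$ for the $j$ nonzero eigenvalues of $UM$. Subtract $j\ln u$ from both sides and let $u\to\infty$. This gives the inequality, as $\tilde w$ takes finitely many values.

Now take $k=r$ and average over the submodels. Since $\E\ln|\tilde w|\le\ln\E|\tilde w|=0$, some realization of the design $\tilde w/|\tilde w|$ has a compound value at least $1/e$ times that of $w$. Nonsingular designs are dense and the set of $r$-point designs is compact, so the last claim follows.
\end{proof}

To pass from determinants to powers, we use
\begin{equation}\label{int}
s^p=\frac{p\sin\pi p}{\pi}\int_0^\infty\ln(1+us)\,u^{-p-1}du\qquad(s\ge0,\ 0<p<1).
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:pt} and~\ref{th:ex}(ii), for $p\ge0$]
Let $0<p<1$ and let $w$ be a nonsingular design. We integrate Corollary~\ref{co:round} for $U=uI$ as in~\eqref{int}, and obtain
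$$\E\tr M(\tilde w)^p\ge e_p(y)^p\tr M(w)^p.$$
If $V$ is the largest value of $\tr M^p$ over $k$-point designs, the left side is at most $V\,\E|\tilde w|^p\le V$. We conclude by letting $w$ tend to an optimal design.

For $p=0$, take an optimal $w$. The first-order conditions give $\tau_i=r$ on its support, so that~\eqref{wt} is the exact design $n/k$. Corollary~\ref{co:sub} with $K=I$ gives $\Eex_0(r,k)\ge e_0(k/r)$.
\end{proof}

Before turning to exact designs with $p>0$, we collect some properties of $g_p$.

\begin{lemma}\label{le:g}
Let $0<p<1$. The function $g_p^{\,p}$ is concave, and $g_p$ is an increasing homeomorphism of $[0,\infty)$. We have $g_p(t)\le t$ for all $t$, and $g_p(t)\le t^{1/p}$ for $t\le1$. As $t\to\infty$,
$$g_p(t)=t-\frac{1-p}2-\frac{(1-p)^2(1+p)}{24\,t}+o(1/t).$$
\end{lemma}

\begin{proof}
By~\eqref{psi}, $\psi$ is concave in $y$, and so is $g_p^{\,p}$ by~\eqref{int}. Jensen's inequality gives $g_p(t)\le t$. For $t\le1$ the measure $\mu_t$ has mass $t$ outside $0$, and H\"older's inequality gives $g_p(t)^p\le t^{1-p}t^p=t$.

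For $t\ge1$ and $s\sim\mu_t$, the variable $s/t-1$ is bounded by $3/\sqrt t$ in absolute value. Its first four moments are $0$, $t^{-1}$, $t^{-2}$ and $2t^{-2}+t^{-3}$. Taylor's formula yields
$$\big(g_p(t)/t\big)^p=1+\frac{p(p-1)}{2t}+\frac{p(p-1)^2(p-2)}{12t^2}+o(t^{-2}),$$
and the expansion follows. Finally, $g_p^{\,p}$ is concave, nonnegative, unbounded and tends to $0$ at $0$. It is therefore continuous and strictly increasing.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:ex}(i)]
We write $g=g_p$. Let $V^*$ be the maximum of $\tr M(w)^p$ over all designs. Let $V_k$ be the maximum of $\tr M(n)^p$ over integer vectors $n\ge0$ with $|n|=k$. We must bound $V_k/(k^pV^*)$ from below. Both quantities are continuous in the $M_i$, so we may assume that every $M_i$ is positive definite.

The design that we round is optimal for an auxiliary criterion. Let $d(t)=g(t)^{(1-p)/p}$, and let $\tau$ be the inverse of the homeomorphism $t\mapsto t\,d(t)$ of $(0,\infty)$. Let $\varphi$ be a primitive of $\tau(\lambda)/\lambda=1/d(\tau(\lambda))$. For $M\succ0$, set
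$$J(M)=\min_{c>0}\ \{\tr\varphi(cM)-k\ln c\}.$$
The derivative of the expression in braces with respect to $\ln c$ is $\sum_a\tau(c\lambda_a(M))-k$, which increases strictly from $-k$ to $+\infty$. So the minimizer $c$ is unique and continuous in $M$. By the envelope theorem, $J$ is differentiable with gradient $c\,\varphi'(cM)$.

Let $x$ maximize $J(M(x))$ over $x\ge0$, $|x|=k$. Put $M=M(x)$, let $c$ be the associated minimizer, and define $R=c\,\varphi'(cM)$ and $y_a=\tau(c\lambda_a(M))$. The matrices $R$ and $Y=R^{1/2}MR^{1/2}$ commute, and their eigenvalues are $R_a=c/d(y_a)$ and $y_a$. Also $\langle M,R\rangle=\sum_ay_a=k$. The first-order conditions at $x$ thus read
\begin{equation}\label{pack}
\langle M_i,R\rangle\le1\quad(i\in[l]),\qquad\text{with equality if }x_i>0.
\end{equation}
In particular, $R$ solves the packing problem $\max\{\langle M,X\rangle:\langle M_i,X\rangle\le1,\ X\succeq0\}$.

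Let $\Sigma=\sum_ag(y_a)$. By convexity, $\Sigma\ge r\,\hat g_p(k/r)$. If $N$ is the information matrix of any design, then $\langle N,R\rangle\le1$ by~\eqref{pack}. In an eigenbasis of $R$, the concavity of $s^p$ and H\"older's inequality give
$$\tr N^p\le\sum_aN_{aa}^p\le\Big(\sum_aR_a^{-p/(1-p)}\Big)^{1-p}=c^{-p}\,\Sigma^{1-p}.$$
Hence $V^*\le c^{-p}\Sigma^{1-p}$.

By~\eqref{pack}, the matrices $\rho_i=R^{1/2}M_iR^{1/2}$ with $x_i>0$ have trace one. We apply Theorem~\ref{th:main} to them with $U=uR^{-1}$, and integrate as in~\eqref{int}:
$$\E\tr M(n)^p\ \ge\ \sum_aR_a^{-p}g(y_a)^p=c^{-p}\,\Sigma\ \ge\ V^*\Sigma^p\ \ge\ V^*\big(r\,\hat g_p(k/r)\big)^p.$$

It remains to correct the size of $n$. If $|n|\le k$, then $V_k\ge\tr M(n)^p$. Otherwise, list the $|n|$ runs in random order. By~\eqref{submod} and~\eqref{int}, the expected value of $\tr M^p$ for the first $j$ runs is concave in $j$, so that $V_k\ge\frac k{|n|}\tr M(n)^p$. Since $\tr M(n)^p\le|n|^pV^*$, we have in both cases
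$$V_k\ge\tr M(n)^p-k^{p-1}(|n|-k)_+V^*.$$
We take expectations and use $\E(|n|-k)_+\le\frac12\sqrt{\operatorname{Var}|n|}\le\frac12\sqrt k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:delta}]
By Lemma~\ref{le:g}, the continuous function $t-g_p(t)$ tends to $(1-p)/2$ from above. So it attains a maximum $\delta_p>(1-p)/2$. The line $t-\delta_p$ lies below $\hat g_p$ and touches it at $t_p$. The slopes of $\hat g_p$ are at most $1$, because $\hat g_p(t)\le t$. Hence $\hat g_p(y)=y-\delta_p$ for $y\ge t_p$.
\end{proof}

\appendix

\section{Proof of the lower bound for $-1\le p<0$}

We show that $\Eex_p(r,k)\ge(k-r+1)/k$ for $k\ge r$. For experiments of rank one, this is the volume sampling argument of~\cite{NST22,DWH22}. To allow arbitrary ranks, we use expected determinants as in~\cite{MSS15}.

Let $A=(A_1,\ldots,A_k)$ be matrices in $\mathbb{S}_r^+$, and let $\xi_j$ be independent random vectors with $\E\xi_j\xi_j^T=A_j$. For $c\in\R^r\setminus\{0\}$ and $s\in\R$, the Cauchy--Binet formula gives
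$$\E\det\Big(\sum_j\xi_j\xi_j^T-s\,cc^T\Big)=D(A)-sD_c(A).$$
The numbers $D(A)$ and $D_c(A)$ are nonnegative, do not depend on the choice of the $\xi_j$, and are affine in each $A_j$. If all $A_j$ are equal to $M\succ0$, they are
\begin{equation}\label{means}
\frac{k!}{(k-r)!}\det M\qquad\text{and}\qquad\frac{k!}{(k-r+1)!}\,(c^TM^{-1}c)\det M.
\end{equation}

Assume $D(A)>0$, so that $G=\sum_jA_j\succ0$. Let $v=G^{-1}c$ and $s=1/(c^TG^{-1}c)$. Choose $\xi_j=A_j^{1/2}O_j\epsilon_j$, where $\epsilon_j$ is uniform in $\{\pm1\}^r$ and $O_j$ is an orthogonal matrix such that $A_j^{1/2}v$ is a multiple of its first column. Then $(v^T\xi_j)^2=v^TA_jv$ always, and the quadratic form of $\sum_j\xi_j\xi_j^T-s\,cc^T$ vanishes at $v$. This matrix is not positive definite and has at most one negative eigenvalue, so its determinant is nonpositive. Hence $D(A)\,c^TG^{-1}c\le D_c(A)$.

Let $w$ be optimal and $M=M(w)$. Draw $(i_1,\ldots,i_k)$ with probability proportional to $w_{i_1}\cdots w_{i_k}D(M_{i_1},\ldots,M_{i_k})$, and let $G=\sum_jM_{i_j}$. The last inequality and~\eqref{means} give $\E G^{-1}\preceq M^{-1}/(k-r+1)$. As $X\mapsto\tr X^{|p|}$ is concave and increasing,
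$$\E\tr(G/k)^p\le\Big(\frac{k-r+1}{k}\Big)^p\tr M^p.$$
Some realization is therefore an exact design of the required efficiency.\qed

\section{Proof of the upper bounds in Theorems~\ref{th:pt} and~\ref{th:ex}}

We use Gaussian models. The next lemma says that in such a model, no choice of $j$ experiments and of weights does much better than $j$ fixed experiments with equal weights.

\begin{lemma}\label{le:gauss}
Fix $c,\kappa\ge1$, $\varepsilon>0$, and a function $f$ on $[0,\infty)$ that is concave, nondecreasing, Lipschitz and eventually constant. Let $l=\lceil cr\rceil$, let $\xi_1,\ldots,\xi_l$ be independent standard Gaussian vectors in $\R^r$, and let $\Delta$ be a diagonal matrix of norm at most $\kappa$. Put $M_i=\Delta\xi_i\xi_i^T\Delta$ and $T(x)=\tr f(M(x)/r)$. With probability tending to $1$ as $r\to\infty$,
$$T(x)\le\E T(\mathbf 1_{[j]})+\varepsilon r$$
for all $0\le j\le l$ and all $x\ge0$ that have at most $j$ nonzero entries and satisfy $|x|\le j$.
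\end{lemma}

\begin{proof}
With probability tending to $1$, we have $\|\xi_i\|^2\le2r$ for all $i$. Fix a large $\Lambda$ and a small $\delta$. At most $l/\Lambda$ entries of $x$ exceed $\Lambda$. By eigenvalue interlacing, setting them to zero changes $T$ by at most $(\sup f-\inf f)\,l/\Lambda$. Rounding the other entries down to multiples of $\delta$ changes $T$ by at most $2\kappa^2\delta l\operatorname{Lip}(f)$. It is thus enough to prove the bound, with $\varepsilon/2$, for the $e^{O(r)}$ pairs $(j,x)$ in which $x$ lies on this grid.

Fix such a pair, and a set of $j$ indices that contains the support of $x$. The function $\E T$ is concave, nondecreasing and invariant under permutations. Averaging $x$ over the permutations of that set gives $\E T(x)\le\E T(\mathbf 1_{[j]})$.

Next, $T(x)=\sum_af(s_a^2)$, where the $s_a$ are the $r$ singular values of $r^{-1/2}\Delta\,\Xi\operatorname{diag}(x)^{1/2}$ and $\Xi=[\xi_1,\ldots,\xi_l]$. The function $s\mapsto f(s^2)$ is Lipschitz. By the Hoffman--Wielandt and Cauchy--Schwarz inequalities, $T(x)$ is a Lipschitz function of $\Xi$ for the Frobenius norm, with a constant independent of $r$. Gaussian concentration bounds the probability that $T(x)>\E T(x)+\varepsilon r/2$ by $e^{-\Omega(r^2)}$. A union bound concludes the proof.
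\end{proof}

We also recall that, for $c$ large enough in terms of $\varepsilon$, the uniform design satisfies
\begin{equation}\label{unif}
\frac1l\sum_iM_i\succeq(1-\varepsilon)\Delta^2
\end{equation}
with probability tending to $1$~\cite{DS01}.

\paragraph{$k$-point designs, $0\le p<1$.}
Let first $p>0$. Take $\Delta=I$, a large $c$, and $f(s)=(\delta+\min(s,1/\delta))^p$. We have $s^p\le f(s)+\delta^{1-p}s$ and $f(s)\le s^p+\delta^p$. By the Marchenko--Pastur theorem, $\frac1r\E T(\mathbf 1_{[j]})-\int f\,d\mu_{j/r}\to0$. The convergence is uniform in $j\le l$, as one sees by extracting subsequences along which $j/r$ converges. Moreover, $\tr(M(x)/r)\le2l$ when $|x|\le l$ and all $\|\xi_i\|^2\le2r$.

Choosing $\delta$ small, we obtain for all large $r$ a model that satisfies~\eqref{unif} and
\begin{equation}\label{block}
\tr\big(M(x)/r\big)^p\le r\big(g_p(j/r)^p+\varepsilon\big)
\end{equation}
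for all $j$ and $x$ as in Lemma~\ref{le:gauss}. We apply this with $j=k$ and $x=kw$, and let $\varepsilon\to0$. This gives $\limsup\Ept_p(r,k)\le e_p(y)$.

For $p=0$, we use the model built for a small exponent $q>0$. It suffices to note that $\Phi_0\le\Phi_q$, and that $g_q(y)\to g_0(y)$ as $q\to0$.

\paragraph{$k$-point designs, $-1\le p<0$.}
Fix $\varepsilon\in(0,1)$ and let $r_0=\lceil\varepsilon r\rceil$. Let $\Delta$ have $r_0$ diagonal entries equal to $1$, followed by entries equal to $\kappa$. By~\eqref{unif}, the optimal value of $\tr M^p$ is at most $(1-\varepsilon)^p(r_0+r\kappa^{2p})$.

Take $f(s)=-(\delta+\min(s,1/\delta))^p$, so that $s^p\ge-f(s)-\delta^{|p|}$. Let $W=M(\mathbf 1_{[k]})/r$, and let $C^{-1}$ be the leading $r_0\times r_0$ block of $W^{-1}$. By interlacing, the $r_0$ smallest eigenvalues of $W$ are at most those of $C$. Since $f$ is nondecreasing and negative, $\tr f(W)\le\tr f(C)$.

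The matrix $rC$ is the Gram matrix of the first $r_0$ rows of $[\xi_1,\ldots,\xi_k]$, after projection onto the orthogonal complement of the other rows. Hence $\E C=\frac{k-r+r_0}{r}I$, and Jensen's inequality gives $\E T(\mathbf 1_{[k]})\le r_0f(\frac{k-r+r_0}r)$. We apply Lemma~\ref{le:gauss} with tolerance $\delta$. Every $k$-point design then satisfies
$$\tr\Big(\frac krM(w)\Big)^p\ \ge\ r_0\Big(\delta+\frac{k-r+r_0}r\Big)^p-r(\delta+\delta^{|p|}).$$
Letting $r\to\infty$, and then $\delta\to0$ and $\kappa\to\infty$, we find
$$\limsup\Ept_p(r,k)\le\frac{y-1+\varepsilon}{(1-\varepsilon)y}.$$
As $\varepsilon$ is arbitrary and $\Eex_p\le\Ept_p$, Theorems~\ref{th:pt} and~\ref{th:ex}(ii) are proved.

\paragraph{Exact designs, $0<p<1$.}
We write $g=g_p$ and $\hat g=\hat g_p$. If $\hat g(y)=g(y)$, the upper bound follows from $\Eex_p\le\Ept_p$. Assume therefore that $\hat g(y)<g(y)$. Let $L$ be a supporting line of $\hat g$ at $y$, and let $\sigma\le1$ be its slope. We call $t$ a \emph{contact point} if $g(t)=L(t)$.

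There is a contact point $y_1<y$. Otherwise $L(t)+\alpha(y+\beta-t)$ would lie below $g$ for suitable small $\alpha,\beta>0$, and would exceed $\hat g$ at $y$. If $\sigma<1$, there is also a contact point $y_2>y$. This follows from the same argument with $L(t)+\alpha(t-y+\beta)$, because $g(t)/t\to1$. In that case $L(0)\le0<L(y_2)$, so $\sigma>0$ in all cases. The bound $g(t)\le t^{1/p}$ near $0$ then shows that $y_1>0$.

At a contact point $y_j$, the concave function $g^p$ is touched from below by the differentiable function $L^p$. It is therefore differentiable there, with derivative $p\sigma g(y_j)^{p-1}$. Hence
\begin{equation}\label{tangent}
g(y_j)^{1-p}g(t)^p\le g(y_j)+p\sigma(t-y_j)\qquad(t\ge0).
\end{equation}

We build a block-diagonal model in which each experiment belongs to one of two blocks.

Suppose first that $\sigma<1$. Choose dimensions $r_1+r_2=r$ with $r_1y_1+r_2y_2=ry+O(1)$. In block $j$, take a model of dimension $r_j$ satisfying~\eqref{unif} and~\eqref{block}, with $\Delta=I$ and with at least $k$ experiments. Multiply its matrices by $g(y_j)^{(1-p)/p}/r_j$, and put $b_j=r_jg(y_j)$. By~\eqref{block} and~\eqref{tangent}, any $k_j$ runs in this block contribute to $\tr M(n)^p$ at most
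$$b_j+p\sigma(k_j-r_jy_j)+O(\varepsilon r).$$

Suppose now that $\sigma=1$. Build the first block in the same way, with $r_1=r-1$. The second block has dimension one and a single experiment, whose information is $b_2^{(1-p)/p}$ with $b_2=(y-y_1)r$. Then $k_2$ runs in it contribute $b_2^{1-p}k_2^p\le b_2+p(k_2-b_2)$.

In both cases $b=b_1+b_2$ equals $rL(y)+O(1)=r\hat g(y)+O(1)$. When $k_1+k_2=k$, the linear terms add up to $o(r)$. So every integer vector $n\ge0$ with $|n|=k$ satisfies
$$\tr M(n)^p\le b+O(\varepsilon r)+o(r).$$
On the other hand, let $w$ spread the weight $b_j/b$ uniformly over block $j$. By~\eqref{unif},
$$\tr M(kw)^p\ge(1-\varepsilon)^p(k/b)^p\,b.$$
The efficiency of every exact design of size $k$ is thus at most $b/k+O(\varepsilon)+o(1)$. Since $b/k\to\hat g(y)/y$ and $\varepsilon$ is arbitrary, Theorem~\ref{th:ex}(i) is proved.\qed

\end{document}
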